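# Self-Calibration without an Oracle: Exponentially Small Calibration Error at the Isotonic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-calibrating conformal methods guarantee exact calibration for an oracle prediction that depends on the unobserved test response. For predictions that can be reported, known calibration bounds decay polynomially in the sample size $n$. We show that a reported prediction can be self-calibrated up to an exponentially small error, and we find the order of the optimal exponent. For regular increasing calibration curves, the smallest calibration error at excess squared risk $\delta$ is $\exp\{-\Theta(n\delta)\}$. This holds down to the minimax risk $\delta\asymp n^{-2/3}$, and prediction-conditional coverage remains exact. A second procedure needs no shape assumption and calibrates a whole batch of predictions jointly, whenever the base predictor carries detectable information about the mean response. It controls the false discovery rate within strata, after pooling, and conditionally on the reported predictions.

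## 1 Introduction

A predicted assay value or clinical risk is often acted on at face value. The user then needs the reported number to be unbiased given its own value, and needs any accompanying interval to be valid given that number. Following van der Laan and Alaa (2024), Bensimon et al. (2026) state these requirements for a prediction $V$ of $Y_{n+1}$ and an interval $\widehat C$ as

$$\text{Self-calibration:}\qquad \mathbb E[Y_{n+1}\mid V]=V, \tag{i}$$

$$\text{Prediction-conditional validity:}\qquad \mathbb P(Y_{n+1}\in\widehat C\mid V)\ge 1-\alpha. \tag{ii}$$

As usual in conformal inference, both statements average over the calibration sample.

Their two prediction methods leave a gap. Transductive isotonic conformal prediction (tICP), like self-calibrating conformal prediction (SC-CP), satisfies (i) exactly, but for a value $V$ computed from $Y_{n+1}$ itself. Split isotonic conformal prediction (sICP) has an observable prediction, but its calibration error is of polynomial size. Some gap is unavoidable: if the base predictor is constant, (i) forces an observable $V$ to equal the unknown mean. We ask how closely an accurate, observable prediction can satisfy (i).

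The constant predictor turns out to be the exception. If the calibration curve takes values on both sides of $v$, the bias of the report $v$ can be removed by assigning that report to a few additional test points from the appropriate side. Objective (i) is linear in the assignment probabilities, so unbiased estimates of the required probabilities suffice. We arrange for these estimates to be valid probabilities outside a large-deviation event.

*Table 1: Worst-case guarantees under Assumption 1.*

| Method | Calibrated quantity | Error in (i) | Excess risk |
|---|---|---|---|
| SC-CP, tICP | depends on $Y_{n+1}$ | $0$ | not observable |
| Isotonic fit, as in sICP | observable | between $c/n$ and $Cn^{-1/3}$ | $O(n^{-2/3})$ |
| Theorem 1 | observable | at most $\exp(-cn^{1/3})$ | $O(n^{-2/3})$ |
| Any method (Theorem 2) | observable | at least $\exp(-Cn^{1/3})$ | $O(n^{-2/3})$ |

**Contributions.**

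- **The optimal exponent.** Compensated isotonic calibration has excess risk $\delta$ and calibration error $e^{-cn\delta}$ (Theorem 1), and it satisfies (ii) exactly (Proposition 1). No method improves the order of the exponent (Theorem 2).
- **Distribution-free joint calibration.** For every distribution with bounded responses, a second procedure reports $m$ predictions that coincide with exactly and jointly calibrated ones, outside an event of exponentially small probability. It abstains only when the base predictor is nearly uninformative (Theorem 3). Theorem 4 gives matching lower bounds on the cost of the exponent and of the batch size.
- **Selection.** Thresholding these predictions controls the false discovery rate (FDR) on every subset of the selections chosen from the reports (Corollary 1).

## 2 Background and Related Works

### 2.1 Self-Calibration

Let $f$ be a fixed base predictor and $S=f(X)$ its score. The pairs $(S_i,Y_i)$ are i.i.d. from a law $P$ on $\mathbb R\times[0,1]$, and $\theta(s)=\mathbb E[Y\mid S=s]$. A *report* is a value $V\in[0,1]$ computed from $\mathcal D=\{(S_i,Y_i)\}_{i\le n}$, the test score $S_{n+1}$ and independent randomness. Define

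$$\mathrm{CE}=\mathbb E\big|\mathbb E[Y_{n+1}\mid V]-V\big|=\sup_{|\varphi|\le1}\mathbb E[(Y_{n+1}-V)\varphi(V)],\qquad \mathrm{Risk}=\mathbb E\big(V-\theta(S_{n+1})\big)^2 .$$

Objective (i) says that $\mathrm{CE}=0$. The risk is the excess squared error over the best function of the score. If $\theta$ is constant, then $\mathrm{CE}=\mathbb E|V-\mathbb EY|$, so no method beats the order $n^{-1/2}$ uniformly over all laws.

Section 3 uses a quantitative form of the strict monotonicity assumed by Bensimon et al. (2026). Fix $L\ge4$.

**Assumption 1.** *The score has a density on $[0,1]$ with values in $[1/L,L]$, and all difference quotients of $\theta$ lie in $[1/L,L]$.*

Write $\mathcal P_L$ for this class. Its minimax risk has the usual Lipschitz order $n^{-2/3}$ (Tsybakov, 2009). The constants $c,C>0$ may change between occurrences. They depend only on $L$, and are absolute where Assumption 1 is not used.

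### 2.2 Oracle and Observable Predictions

Venn and Venn–Abers predictors return a set that contains an exactly calibrated value (Vovk et al., 2003; Vovk and Petej, 2014). Which element is calibrated depends on the test response. SC-CP and tICP use the same principle, and Gavrilopoulos and Ziegel (2026) construct confidence intervals for the unobservable value.

For observable predictions, the guarantees we know are polynomial. Gupta et al. (2020) prove impossibility results and analyze binning, and Sun et al. (2023) balance its calibration against its sharpness. Isotonic regression has calibration error $O_p(n^{-1/3})$ under bounded variation (van der Laan et al., 2023), and $O_p(n^{-1/6}\sqrt{\log n})$ for arbitrary binary data (Rossellini et al., 2026).

Those bounds concern the error conditional on $\mathcal D$, which is a stronger criterion than (i), and we do not improve them. Averaging over $\mathcal D$ does not by itself remove the polynomial error, however. For binary responses with $1/4\le\theta\le3/4$, the isotonic fit reports $1$ when the test score is the largest and the top calibration response is $1$. Its CE is therefore at least $1/(16(n+1))$.

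Randomizing between nearby forecasts is a classical device in online calibration (Foster and Vohra, 1998; Foster and Hart, 2021). Hu et al. (2026) study the trade-off between calibration and accuracy in that setting.

### 2.3 Bernoulli Factories

A Bernoulli factory turns tosses of a coin with unknown bias $p$ into one toss with bias $\phi(p)$ (Keane and O'Brien, 1994). We use the following result.

**Fact 1** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $\phi$ be a real analytic map from a closed interval contained in $(0,1)$ into $(0,1)$. Then $\phi$ has a Bernoulli factory whose number of input tosses has exponential tails, uniformly over the interval.*

Nacu and Peres also give approximate simulations with exponentially small error, and Huber (2016) gives efficient factories for linear functions. Dughmi et al. (2017) used factories to make approximate incentive constraints exact in mechanism design. We apply that idea to calibration constraints.

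## 3 Self-Calibrated Prediction without an Oracle

We first calibrate a single stratum exactly. We then correct an isotonic fit across scales to obtain the optimal exponent.

### 3.1 Dithering within a Stratum

Let $Q$ be the law of $(S,Y)$ within a stratum, and let $H=H(S)\in\{0,1\}$ mark a part of the stratum with higher mean response. Put $\mu=\mathbb E_QY$ and $\kappa=\operatorname{Cov}_Q(H,Y)$. Suppose we are given $\hat\mu\in[0,1]$, $\epsilon>0$ and $B>4$ such that

$$|\mu-\hat\mu|\le\epsilon/2,\qquad 4\epsilon\le\kappa\le B\epsilon. \tag{1}$$

Write $z=(\mu-\hat\mu)/\epsilon$. The *dithered report* for a test pair $(S,Y)\sim Q$ is $V=\hat\mu+\epsilon\xi$, where $\xi\in\{-1,1\}$ and

$$\mathbb E[\xi\mid S,Y]=z+(1-z^2)\,\frac{\epsilon}{\kappa}\,(H-\mathbb E_QH). \tag{2}$$

The right side involves unknown parameters, but $\xi$ can be drawn without knowing them.

**Lemma 1 (Exact calibration in a stratum).** *Under (1), the dithered report satisfies $\mathbb E[Y\mid V]=V$. An algorithm that knows only $\hat\mu,\epsilon,B$, the function $H$ and the test score can draw $\xi$ by reading $\tau$ fresh observations from $Q$, where $\mathbb E\exp(\epsilon^2\tau/C_B)\le e$. The constant $C_B$ depends only on $B$.*

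The proof is in Appendix A.1. With a finite sample, we report $\hat\mu$ if the observations run out. Reports are clipped to $[0,1]$, which has no effect under (1).

### 3.2 Compensated Isotonic Calibration

Write $P\chi$ for the integral of $\chi(S,Y)$ over a fresh pair, with the data held fixed. A *piece* is a data-dependent pair $(v,w)$ consisting of a value $v\in[0,1]$ and a weight function $w(s)\ge0$. Pieces whose weights sum to one define a report: output $v_k$ with probability $w_k(S_{n+1})$. For any finite family of pieces, set

$$\mathrm{CE}=\sup_{|\varphi|\le1}\mathbb E\sum_k\varphi(v_k)P[w_k(Y-v_k)],\qquad \mathrm{Risk}=\mathbb E\sum_kP[w_k(\theta-v_k)^2].$$

These extend the earlier definitions. Both scale linearly with the weights and are subadditive when families are combined.

**Lemma 2 (Dithering an interval).** *Let $P\in\mathcal P_L$, let $J\subseteq[0,1]$ be an interval of length $b$, and let $g:[0,1]\to[1/2,3/2]$ be known. From $N$ observations one can construct three pieces with total weight $g\mathbf 1_J$ and*

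$$\mathrm{CE}\le Ce^{-cNb^3},\qquad \mathrm{Risk}\le Cb^3+Ce^{-cNb^3}.$$

Dithering all $1/b$ intervals of length $b$ would give risk of order $b^2$. Algorithm 1 reduces this to $b^3$ with the same exponent. It starts from an isotonic fit on fine bins and keeps an unbiased estimate $F_k$ of the bias of each piece. It cancels $F_k$ by adding weight from neighboring cells, and moves to wider cells only when an attempt fails.

For an integer $I\ge1$ and $0\le i\le I$, put

$$h=8^{-3I},\quad d_i=8^ih,\quad b=d_I,\quad \omega_i=\frac{2^{-\min(i,I-i)}}{100},\quad \gamma_i=\frac{d_i^2}{4L^2}.$$

Then $b^3=h^2$. The *level-$i$ cells* partition $[0,1]$ into intervals of length $d_i$, and the level-$0$ cells are called *bins*. A cell is *interior* if it lies in $[b,1-b]$. The left and right neighbors of an interior cell $J$ are $J^-$ and $J^+$. We write $[F]_+$ and $[F]_-$ for the positive and negative parts of $F$.

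> **Algorithm 1: One round of compensation**
>
> **Input:** $N$ observations, a target weight $g:[0,1]\to[1/2,3/2]$, an integer $I$.
>
> 1. Cover $[0,b)$ and $[1-b,1]$ by Lemma 2.
> 2. From the same observations, form disjoint batches: a pilot of size $\lfloor N/2\rfloor$, one batch of size $\lceil\omega_0N\rceil$, and two of size $\lceil\omega_iN\rceil$ for each $1\le i\le I$. Call their empirical measures $\hat P$, $\hat P_0$ and $\hat P_i^\pm$.
> 3. Fit isotonic regression to the pilot and extend it to a nondecreasing $\hat\theta:[0,1]\to[0,1]$. For each interior bin $k$, with midpoint $s_k$, set $v_k=\hat\theta(s_k)$, $w_k=g\mathbf 1_k$ and $F_k=\hat P_0[w_k(Y-v_k)]$.
> 4. For $i=1,\dots,I$ and each interior level-$i$ cell $J$, set $G=\mathbf 1\{\sum_{k\subset J}|F_k|\le\omega_i\gamma_i\}$. For each bin $k\subset J$, compute
> $$\psi_k^\pm=\pm(Y-v_k)\mathbf 1_{J^\pm},\qquad \hat\gamma_k^\pm=\max(\hat P\psi_k^\pm,\gamma_i),\qquad A^\pm=\hat P_i^\pm\psi_k^\pm/\hat\gamma_k^\pm .$$
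> Let $a^\pm$ be $A^\pm$ clipped to $[1-\omega_i,1+\omega_i]$, and update simultaneously
> $$w_k\leftarrow a^+a^-w_k+G\Big([F_k]_-\,a^-\frac{\mathbf 1_{J^+}}{\hat\gamma_k^+}+[F_k]_+\,a^+\frac{\mathbf 1_{J^-}}{\hat\gamma_k^-}\Big),$$
> $$F_k\leftarrow a^+a^-F_k+G\big([F_k]_-\,a^-A^+-[F_k]_+\,a^+A^-\big).$$
>
> **Output:** the pieces from Step 1 and the pieces $(v_k,w_k)$.

**Lemma 3 (One round).** *There is $i_0=i_0(L)$ such that the following holds when $I\ge i_0$ and $Nh^3\ge1$. The total weight $W$ returned by Algorithm 1 always satisfies $|W-g|\le1/4$. For $P\in\mathcal P_L$, its pieces have $\mathrm{CE}\le Ce^{-cNb^3}$ and $\mathrm{Risk}\le Cb^3$.*

The weights must sum to one exactly. Dividing by $W$ would reintroduce bias, so we instead assign about half of the remaining weight in each round.

> **Algorithm 2: Compensated isotonic calibration**
>
> **Input:** $\mathcal D$, the constant $L$, a risk budget $\delta$.
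>
> 1. Set $\delta_0=\delta/C_0$ for a large constant $C_0(L)$. Set $R=\lceil\log_2(1/\delta_0)\rceil$ and $\ell_0\equiv1$.
> 2. For $r=1,\dots,R$, run Algorithm 1 on $\lfloor n/(4r^2)\rfloor$ fresh observations, with $g=2\ell_{r-1}-1$ and the largest $I$ for which $b^3\ge r^2\delta_0$. Set $\ell_r=2\ell_{r-1}-W$. Keep the pieces, with their weights multiplied by $2^{-r}$.
> 3. Apply Lemma 2 to $\lfloor n/4\rfloor$ fresh observations, with $J=[0,1]$ and $g=\ell_R$. Keep the pieces, with their weights multiplied by $2^{-R}$.
>
> **Output:** the report defined by all kept pieces.

#### 3.2.1 Theoretical Results for Compensated Isotonic Calibration

We begin with objective (i). The proof is in Appendix A.4.

**Theorem 1 (Exponential self-calibration).** *There are $c,C>0$, depending only on $L$, such that whenever $Cn^{-2/3}\le\delta\le c$, Algorithm 2 satisfies*

$$\mathrm{Risk}\le\delta\qquad\text{and}\qquad\mathrm{CE}\le e^{-cn\delta}\qquad\text{for every }P\in\mathcal P_L .$$

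Objective (ii) follows from the Mondrian step (Vovk et al., 2005), as in sICP. At least $n/4$ observations remain unused. Draw a report for each of them independently from the same pieces, and suppose that $k$ of these reports equal $V$. Let $\widehat C=[V-\hat q,V+\hat q]$, where $\hat q$ is the $\lceil(1-\alpha)(k+1)\rceil$-th smallest among their $k$ absolute residuals and $+\infty$.

**Proposition 1 (Prediction-conditional coverage).** *For every law with $S\in[0,1]$, this interval satisfies (ii), and $\mathbb P(\hat q=\infty)\le C\log(1/\delta)/(\alpha n\sqrt\delta)$.*

The next theorem applies to every report. Its proof is in Appendix B.1.

**Theorem 2 (Optimality of the exponent).** *Let $0<\delta\le2^{-12}$. If a report has $\mathrm{Risk}\le\delta$ throughout $\mathcal P_L$, then $\mathrm{CE}\ge\delta^{2/3}e^{-911n\delta}$ for some $P\in\mathcal P_L$.*

In the range of Theorem 1 we have $\delta^{2/3}\ge e^{-n\delta}$. Hence **the optimal worst-case calibration error at risk $\delta$ is $\exp\{-\Theta(n\delta)\}$**. In particular, an error of $\exp(-cn^{1/3})$ costs only a constant factor over the minimax risk.

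## 4 From Single Predictions to Selection

Selection compares many reports, and reports built on one sample can reveal each other's errors. For reports $V_1,\dots,V_m$ computed from $\mathcal D$, the $m$ test scores and independent randomness, we therefore consider the joint calibration error

$$\mathrm{CE}_m=\max_{j\le m}\ \mathbb E\Big|\mathbb E\big[Y_{n+j}\mid V_1,\dots,V_m,(Y_{n+l})_{l\ne j}\big]-V_j\Big| .$$

We also drop Assumption 1. The information in the score is measured by

$$\iota(P)=\sup_t\big|\operatorname{Cov}(Y,\mathbf 1\{S\le t\})\big|,$$

which vanishes exactly when $\theta(S)$ is almost surely constant.

### 4.1 Dithered Stratified Calibration

The procedure forms strata that are just large enough for (1) to be verified from the data. Ties among scores are broken by independent uniform labels. Fix $\lambda\ge\log n$, and split $\mathcal D$ into $\mathcal D_1$, of size $\lfloor n/2\rfloor$, and $\mathcal D_2$. For a weight function $g$ with values in $[0,1]$, let

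$$\mu(g)=\frac{P[gY]}{Pg},\qquad K(g)=\sup_t\big|P[g\,(Y-\mu(g))\mathbf 1\{S\le t\}]\big| .$$

Let $\hat\mu(g)$ and $\hat K(g)$ be the same quantities under the empirical measure $\hat P$ of $\mathcal D_1$, and put

$$\sigma(g)^2=\hat Pg\,\frac\lambda n+(\hat Pg)^2\,\frac mn .$$

For a large absolute constant $A_0$, call $g$ *ready* if $\hat Pg>0$ and $\hat K(g)\ge16A_0\sigma(g)$.

The *dither parameters* of a ready $g$ are $\hat\mu(g)$, $\epsilon=A_0\sigma(g)/\hat Pg$ and $B=36$. For $H$ we take $\mathbf 1\{S\le t\}$ or its complement, where $t$ attains $\hat K(g)$ and the choice makes the empirical covariance positive.

> **Algorithm 3: Dithered stratified calibration**
>
> **Input:** $\mathcal D$, the $m$ test scores, $\lambda$.
>
> 1. Moving from left to right, form consecutive intervals $J_1,J_2,\dots$. End each at the first score of $\mathcal D_1$ at which its indicator is ready. Let $J_0$ be the remaining half-line.
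> 2. Find the smallest $\rho\in[0,1/2]$ for which $g_0=\mathbf 1_{J_0}+\rho\mathbf 1_{J_0^c}$ is ready. If there is none, *abstain* and report the mean response of $\mathcal D_1$ for every test point.
> 3. Put $g_k=(1-\rho)\mathbf 1_{J_k}$ for $k\ge1$. Independently assign each test point and each observation of $\mathcal D_2$ to stratum $k$ with probability $g_k(S)$.
> 4. Give each test point a dithered report, reading observations of $\mathcal D_2$ from its stratum and never reusing one. Use the parameters of $g_0$ in stratum $0$, and those of $\mathbf 1_{J_k}$ in stratum $k\ge1$.

### 4.2 Theoretical Results

The next theorem is proved in Appendix A.5.

**Theorem 3 (Distribution-free joint self-calibration).** *Let $n\ge2$, $\lambda\ge\log n$ and $\Delta=\sqrt{(\lambda+m)/n}$. For every $P$, on an extended probability space, there are variables $V_1^\circ,\dots,V_m^\circ$ such that the following hold.*

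*(a) For each $j$, $\ \mathbb E[Y_{n+j}\mid\mathcal D_1,V_1^\circ,\dots,V_m^\circ,(Y_{n+l})_{l\ne j}]=V_j^\circ$.*

*(b) With probability at least $1-e^{-\lambda}$, either Algorithm 3 reports $V_j=V_j^\circ$ for all $j$, or it abstains and $\iota(P)\le C\Delta$. In particular, $\mathrm{CE}_m\le2e^{-\lambda}$ whenever $\iota(P)>C\Delta$.*

*(c) For each $j$ and every monotone $\varphi:\mathbb R\to[0,1]$,*

$$\mathbb E(Y_{n+j}-V_j)^2\le\mathbb E(Y-\varphi(S))^2+C\Delta .$$

*(d) If $P\in\mathcal P_L$, each report has $\mathrm{Risk}\le C\{(\lambda/n)^{2/3}+m/n\}$.*

For selection, take $Y$ to be the indicator that a candidate meets the desired criterion. Conformal selection controls the pooled FDR (Jin and Candès, 2023). The procedure of Bensimon et al. (2026) controls it in each stratum, and they show that this does not imply pooled control. Joint calibration gives both. For a set $\mathcal R$ of candidates, write

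$$\mathrm{FDP}=\frac{\sum_{j\in\mathcal R}(1-Y_{n+j})}{|\mathcal R|\vee1},\qquad \widehat{\mathrm{FDP}}=\frac{\sum_{j\in\mathcal R}(1-V_j)}{|\mathcal R|\vee1}.$$

**Corollary 1 (FDR conditional on the reports).** *Let the set $\mathcal R$ and the event $\mathcal A$ be arbitrary functions of the reports and the abstention flag, with $\mathcal R=\emptyset$ on abstention. For every $P$ with binary responses,*

$$\big|\mathbb E[(\mathrm{FDP}-\widehat{\mathrm{FDP}})\mathbf 1_{\mathcal A}]\big|\le2e^{-\lambda}.$$

*In particular, if $\mathcal R\subseteq\{j:V_j\ge1-q\}$, then $\mathbb E[\mathrm{FDP}\mid\mathcal A]\le q+2e^{-\lambda}/\mathbb P(\mathcal A)$.*

This covers each level set of the reports, their union, and any shortlist chosen from the reports. Taking $\mathcal A=\{\mathcal R\ne\emptyset\}$ bounds the positive FDR of Storey (2003).

The terms $\sqrt{\lambda/n}$ in Theorem 3(c) and $m/n$ in Theorem 3(d) are necessary. The proof is in Appendix B.2.

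**Theorem 4 (Limits of distribution-free and joint calibration).**

*(a) Let $n$ be sufficiently large and $\log n\le\lambda\le n$. Suppose a report has $\mathrm{CE}\le2e^{-\lambda}$ whenever $\iota(P)\ge1/16$. Then $\mathrm{Risk}\ge c\sqrt{\lambda/n}$ for some such $P$ with increasing $\theta$.*

*(b) Suppose $m$ reports have $\mathrm{CE}_m\le1/(100n)$ throughout $\mathcal P_L$. Then their average risk is at least $m/(25n)$ for some $P\in\mathcal P_L$.*

Thus, on $\mathcal P_L$, vanishing risk and superpolynomially small joint calibration error can be achieved together if and only if $m=o(n)$.

## 5 Conclusion

An observable prediction can meet the self-calibration objective up to an exponentially small error, with exact prediction-conditional coverage and at the minimax rate of accuracy. Exponentially small error remains possible without shape assumptions, as long as the base predictor is informative.

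Like (i) itself, these guarantees average over the calibration sample. They protect decisions based on the reports, and need not protect decisions that also use the scores or the calibration responses. The proofs require i.i.d. sampling and bounded responses. The constants are large and we have not evaluated the procedures numerically. Practical versions, and a single procedure that is optimal in both $\lambda$ and $m$, remain open.

## A. Proofs

### A.1 Proof of Lemma 1

**Calibration.** By (1), the right side of (2) lies in $[-3/4,3/4]$. Since $\mathbb E\xi=z$, we have $\mathbb E[Y-V]=0$. Also

$$\mathbb E[(Y-V)\xi]=\mathbb E[(Y-\hat\mu)\xi]-\epsilon=\epsilon z^2+(1-z^2)\epsilon-\epsilon=0 .$$

Every function of $V$ is a linear combination of $1$ and $\xi$, so $\mathbb E[Y\mid V]=V$.

**Costs.** A *sign* is a $\{-1,1\}$-valued variable. Say that a number $x$ has *cost* $T\ge1$ if a sequential algorithm, not knowing the law of its inputs, returns a sign of mean $x$ after reading $\tau$ inputs, with $\mathbb Ee^{\tau/T}\le e$. By random rounding, the mean of a $[-1,1]$-valued function of boundedly many inputs has bounded cost.

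Costs multiply under composition. Suppose an algorithm of cost $T_1$ reads $\tau$ inputs, and the $i$-th is produced in time $\tau_i$ by a fresh run of an algorithm of cost at most $T_2$. By Jensen's inequality, $\exp\{T_1^{-1}\sum_{i\le k}(\tau_i/T_2-1)\}$ is a supermartingale in $k$. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathbb E\exp\Big\{\frac1{2T_1T_2}\sum_{i\le\tau}\tau_i\Big\}\le\big(\mathbb Ee^{\tau/T_1}\big)^{1/2}\le e .$$

Hence products, averages and multiplication by known constants in $[-1,1]$ increase cost by a bounded factor. By Fact 1, so does any fixed analytic map from a closed subinterval of $(-1,1)$ into $(-1,1)$.

**Magnification.** We claim that if $x$ has bounded cost and $|x|\le a$ for a known $a\in(0,1]$, then $x/(2a)$ has cost $O(a^{-2})$.

Let $M=\lceil1/a\rceil$. Run a random walk whose steps are signs of mean $x/64$ until it reaches $\pm M$. Each value of a sum of $k$ steps has probability $O(k^{-1/2})$. From any state, the walk therefore exits within $CM^2$ steps with probability at least $1/2$, so its exit sign has cost $O(M^2)$. By the gambler's ruin formula, this sign has mean

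$$y=\tanh\{M\operatorname{artanh}(x/64)\},\qquad |y|\le1/16 .$$

Fact 1 gives signs of mean $u=8y$. Now $Mx/64=\Phi(u)$, where

$$\Phi(u)=M\tanh\{M^{-1}\operatorname{artanh}(u/8)\}.$$

On the complex disc $|u|\le4$, this function is analytic and bounded by $\tan(\operatorname{artanh}\frac12)<1$. Hence $\Phi(u)=\sum_{k\ge1}\phi_ku^k$ with $|\phi_k|\le4^{-k}$, uniformly in $M$.

With probability $|\phi_k|$, return $\operatorname{sgn}(\phi_k)$ times a product of $k$ independent signs of mean $u$. With the remaining probability, return a fair sign. The result has mean $Mx/64$, and the cost has grown by a bounded factor. Multiply by $1/(Ma)\le1$, and apply Fact 1 to $t\mapsto32t$ on $[-1/64,1/64]$. This proves the claim. For $a>1$, the number $x/(2a)$ has bounded cost directly.

**Drawing $\xi$.** Note that $\epsilon\le\kappa/4\le1/16$. Let $(H',Y')$ and $(H'',Y'')$ denote fresh observations.

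- The variable $Y'-\hat\mu$ has mean $\mu-\hat\mu$. Magnification with $a=\epsilon/2$ gives $z$.
- The variable $\frac12(H'-H'')(Y'-Y'')$ has mean $\kappa$. Magnification gives $\kappa/(2B\epsilon)\in[2/B,1/2]$. Fact 1 applied to $t\mapsto1/(2Bt)$ then gives $\epsilon/\kappa$.
- For the given test value $H$, the variable $H-H'$ has mean $H-\mathbb E_QH$.

Products and averages now give

$$\frac12\Big\{\frac z2+\frac{1-z^2}{2}\cdot\frac\epsilon\kappa\,(H-\mathbb E_QH)\Big\},$$

which is one quarter of (2). Apply Fact 1 to $t\mapsto4t$ on $[-3/16,3/16]$. The total cost is at most $C_B\epsilon^{-2}$. ∎

### A.2 Proof of Lemma 2

Retain each observation with probability $\frac23g(S)\mathbf 1_J(S)$, and let $Q$ be the law of a retained observation. The retention probability has order $b$, and under $Q$ the score density on $J$ lies between $c/b$ and $C/b$.

Let $H$ indicate the right half of $J$. By Assumption 1, $c_1b\le\kappa\le C_1b$ for known constants $c_1<C_1$. Take $\epsilon=c_1b/4$ and $B=4C_1/c_1$. Let $\hat\mu$ be the mean retained response in the first half of the sample, or $0$ if there is none. Use the second half to draw $\xi$. For each of the three possible reports $v$, define the weight

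$$w(s)=g(s)\mathbf 1_J(s)\,\mathbb P(V=v\mid\text{data},\ \text{test score }s).$$

Each half retains at least $cNb$ observations, except with probability $Ce^{-cNb}$. By Hoeffding's inequality, (1) fails with probability at most $Ce^{-cNb^3}$. By Lemma 1 and Markov's inequality, the probability that (1) holds and the observations run out obeys the same bound.

Outside these events, the report agrees with an exactly calibrated one, which bounds the CE. Under (1) we have $|V-\theta(S)|\le Cb$ on $J$, and $P[g\mathbf 1_J]\le Cb$. This bounds the risk. ∎

### A.3 Proof of Lemma 3

We have $\sum_i\omega_i\le1/25$ and $\sum_i\sqrt{\omega_i}\le1$. In particular, the batches fit in the sample. Since $Nb^3\ge1/h$, any fixed power of $1/h$ can be absorbed into a bound $Ce^{-cNb^3}$. Lemma 2 therefore handles the two end intervals, and it remains to treat the interior pieces.

**Step 1: total weight.** Any product of the factors $a^\pm$ applied to one bin lies in $[0.92,1.09]$. At level $i$, each of the two neighbors of a cell adds weight at most $\omega_i$ to it, before these factors are applied. Thus

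$$|W-g|\le\tfrac32(0.09)+2(1.09)/25<\tfrac14 .$$

**Step 2: unbiasedness.** Let $\beta_k=P[w_k(Y-v_k)]$. We claim that $\mathbb E[F_k-\beta_k\mid\text{pilot}]=0$ at every stage. This holds initially. Put $\bar A^\pm=P\psi_k^\pm/\hat\gamma_k^\pm=\mathbb E[A^\pm\mid\text{pilot}]$. An update replaces $F_k-\beta_k$ by

$$a^+a^-(F_k-\beta_k)+G\big\{[F_k]_-\,a^-(A^+-\bar A^+)-[F_k]_+\,a^+(A^--\bar A^-)\big\}.$$

Given the pilot, the triple $(F_k,\beta_k,G)$, the variable $A^+$ and the variable $A^-$ are independent. Every term therefore has conditional mean zero, which proves the claim. As $v_k$ depends only on the pilot, the final values satisfy

$$\mathrm{CE}\le\mathbb E\sum_k|F_k|. \tag{3}$$

**Step 3: the pilot fit.** For an interior level-$i$ cell $J$, let $\Gamma(J)=\sup_J|\hat\theta-\theta|$. We use a standard type of isotonic tail bound (compare Durot, 2007):

$$\mathbb P(\Gamma(J)>t)\le C(1+d_i/t)e^{-cNt^3},\qquad 0<t\le b. \tag{4}$$

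To prove it, fix $s\in[b,1-b]$ and put $s'=s+t/(2L)$. Condition on the pilot scores, and let $\nu$ of them lie in $[s,s']$. Let $\varepsilon_1,\varepsilon_2,\dots$ be the residuals $Y-\theta(S)$ of the pilot points, read leftward from $s'$.

If $\nu\ge1$ and $\hat\theta(s)>\theta(s)+t$, the max–min formula for isotonic regression gives some $l\ge\nu$ with $\sum_{j\le l}\varepsilon_j\ge lt/2$. By Hoeffding's lemma, $\exp(2t\sum_{j\le l}\varepsilon_j-lt^2/2)$ is a supermartingale. The event thus has conditional probability at most $e^{-\nu t^2/2}$, a bound that also holds for $\nu=0$.

Since $\nu$ is binomial with mean at least $cNt$, averaging gives $e^{-cNt^3}$. The lower tail is symmetric. Monotonicity and a union bound over a grid of spacing of order $t$ give (4). Integrating (4), and using $\Gamma\le1$, yields $\mathbb E\Gamma(J)^4\le Cd_i^4$.

**Step 4: growth of the bias estimates.** For an interior level-$i$ cell $J$ with $i\ge1$, define

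$$M(J)=\sum_{k\subset J}|F_k|,\qquad Z(J)=\max_{k\subset J,\,\pm}\big|\hat P_i^\pm\psi_k^\pm-\hat\gamma_k^\pm\big| .$$

If $G=0$, the level-$i$ update multiplies $M(J)$ by at most $(1+\omega_i)^2$. If $G=1$, the updated $F_k$ equals

$$[F_k]_-\,a^-(A^+-a^+)-[F_k]_+\,a^+(A^--a^-). \tag{5}$$

Here $|A^\pm-a^\pm|\le|A^\pm-1|\le Z(J)/\gamma_i$, so the updated $M(J)$ is at most $2\omega_iZ(J)$. By induction, just before level $i$,

$$M(J)\le2\sum_{k\subset J}|F_k^{(0)}|+4\sum_{j=1}^{i-1}\omega_j\sum_{\substack{J'\subseteq J\\ \text{level }j}}Z(J'), \tag{6}$$

where $F_k^{(0)}$ is the initial value. Since $Z\le2$, the same recursion gives $\sum_k|F_k|\le C/h$ at every stage.

For a batch with empirical measure $\tilde P$, put

$$\Sigma(\tilde P)=\sum_{k\subset J^-\cup J\cup J^+}\ \sum_{\zeta\in\{1,Y,g,gY\}}\big|(\tilde P-P)[\zeta\mathbf 1_k]\big| .$$

For a bin $k$ in a level-$j$ cell $J'\subseteq J$, Assumption 1 gives $P\psi_k^\pm\ge2\gamma_j-Ld_j\Gamma(J)$. Hence

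$$|\hat\gamma_k^\pm-P\psi_k^\pm|\le|(\hat P-P)\psi_k^\pm|+Ld_j\Gamma(J).$$

Each bin lies in at most one right neighbor and one left neighbor of the cells $J'$. Therefore, for $1\le j\le i$,

$$\sum_{\substack{J'\subseteq J\\ \text{level }j}}Z(J')\le\Sigma(\hat P_j^+)+\Sigma(\hat P_j^-)+2\Sigma(\hat P)+Ld_i\Gamma(J). \tag{7}$$

Similarly,

$$\sum_{k\subset J}|F_k^{(0)}|\le\Sigma(\hat P_0)+\tfrac32Ld_i\{Lh+\Gamma(J)\}. \tag{8}$$

**Step 5: the bias estimates vanish.** For a small constant $\eta=\eta(L)\le1$, call $J$ *good* if

$$\Gamma(J)\le\eta\omega_id_i,\qquad\Sigma(\hat P)\le\eta\omega_i^2d_i^2,\qquad\Sigma(\tilde P)\le\eta\omega_i^2d_i^2/\sqrt{\omega_j},$$

where the last bound is required for every batch of every level $0\le j\le i$.

Choose $i_0\ge1$ so that $h/d_i=8^{-i}\le\eta\omega_i$ for $i\ge i_0$. For a good cell at such a level, (6)–(8) bound both $M(J)$ and $Z(J)$ by $C\eta\omega_id_i^2$, with $C$ independent of $\eta$. Choose $\eta$ so that this is at most $\omega_i\gamma_i$.

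Then $G=1$ and no clipping occurs. By (5), all $F_k$ with $k\subset J$ become zero. They remain zero at later levels, and no further weight from neighboring cells is added to those pieces.

We now bound the probability that $J$ is not good. For fixed $\zeta$, the sum over bins in $\Sigma(\tilde P)$ is a maximum of $(\tilde P-P)\chi$ over $2^{3\cdot8^i}$ choices of signs. Each such $\chi$ is bounded by $3/2$ and is supported on a set of probability at most $3Ld_i$.

The threshold $t=\eta\omega_i^2d_i^2/(4\sqrt{\omega_j})$ is at most $d_i$, because $d_i\le64^{-I}\le\sqrt{\omega_j}$. Bernstein's inequality thus bounds each tail by

$$\exp(-c\,\omega_jNt^2/d_i)\le e^{-cx_i},\qquad x_i:=\omega_i^4Nd_i^3\ge c\,32^i .$$

The pilot is treated in the same way, and (4) bounds the failure probability for $\Gamma(J)$ by $C\omega_i^{-1}e^{-cx_i}$. The logarithm of the number of events in the union bound is $O(8^i)$. Hence

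$$\mathbb P(J\text{ is not good})\le Ce^{-cx_i}. \tag{9}$$

**Step 6: conclusion.** Since $\omega_I=1/100$, we have $x_I\ge cNb^3$. If all interior level-$I$ cells are good, every final $F_k$ is zero. By (3) and (9),

$$\mathrm{CE}\le\frac{C}{hb}\,e^{-cNb^3}\le C'e^{-c'Nb^3}.$$

For the risk, the initial weights contribute at most $C\sum_kh\,\mathbb E\{Lh+\Gamma(k)\}^2\le Ch^2$.

The weight added for a level-$i$ cell $J$ is at most $1$ and is supported on $J^-\cup J^+$, where $|\theta-v_k|\le2Ld_i+\Gamma(J)$. It vanishes unless $i\le i_0$ or one of the eight level-$(i-1)$ cells in $J$ is not good. By (9) and the Cauchy–Schwarz inequality, it contributes at most $Cd_i^3e^{-c32^i}$. Summing over cells and levels gives

$$\mathrm{Risk}\le Ch^2\Big(1+\sum_{i\ge1}64^ie^{-c32^i}\Big)\le C'b^3 . \qquad∎$$

### A.4 Proofs of Theorem 1 and Proposition 1

Index the quantities of round $r$ by $r$. We have $r^2\delta_0\le b_r^3\le2^{18}r^2\delta_0$ and $N_r\ge n/(8r^2)$. If $\delta_0\ge4n^{-2/3}$, then $N_rh_r^3\ge1$. If $\delta_0$ is small, then so is $R^2\delta_0$, and $I_r\ge i_0$. Lemma 3 therefore applies in every round, conditionally on the earlier ones.

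By induction, $\ell_r=1+g_r-W_r\in[3/4,5/4]$, so every target $g_r$ takes values in $[1/2,3/2]$. The recursion for $\ell_r$ telescopes to

$$\sum_{r=1}^R2^{-r}W_r+2^{-R}\ell_R=1,$$

so the kept pieces define a report. Since $N_rb_r^3\ge n\delta_0/8$, subadditivity gives

$$\mathrm{Risk}\le C\sum_{r\ge1}2^{-r}r^2\delta_0+C2^{-R}\le C_0\delta_0=\delta,\qquad \mathrm{CE}\le Ce^{-cn\delta_0}.$$

The prefactor is absorbed because $n\delta$ exceeds a large constant. This proves Theorem 1.

For Proposition 1, condition on the data used by Algorithm 2. The report–response pairs of the $n_0\ge n/4$ unused observations and of the test point are then i.i.d. Condition further on all their reports. The responses that share the report $V$ are exchangeable, so the usual rank argument gives coverage at least $1-\alpha$. The tower property yields (ii).

The number of possible reports is at most $C\sum_r1/h_r\le C\delta^{-1/2}\log(1/\delta)$. We have $\hat q=\infty$ only when fewer than $1/\alpha$ of the $n_0+1$ points have the report $V$. At most $C\delta^{-1/2}\log(1/\delta)/\alpha$ points belong to such small groups, and exchangeability gives the stated bound. ∎

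### A.5 Proofs of Theorem 3 and Corollary 1

The algorithm uses only the order of the tie-broken scores, so we may take $S$ to be uniform on $[0,1]$. If $\lambda>n$, it always abstains and all claims are trivial with $V_j^\circ=\mathbb EY$. Assume $\lambda\le n$.

**The strata satisfy (1).** Bernstein's inequality and a union bound over intervals with endpoints on a grid of mesh $1/n$ give an event $\mathcal E$, determined by $\mathcal D_1$, with $\mathbb P(\mathcal E^c)\le e^{-2\lambda}$. On $\mathcal E$,

$$|(\hat P-P)[\zeta g]|\le C\big(\sqrt{\hat Pg\,\lambda/n}+\lambda/n\big),\qquad\zeta\in\{1,Y\}, \tag{10}$$

for every interval indicator $g$. Here one first obtains the bound with $Pg$ in place of $\hat Pg$, and then uses the case $\zeta=1$ to exchange them. By concavity, (10) extends to convex combinations of interval indicators. These include $g_0$ and $g_0\mathbf 1\{S\le t\}$.

Suppose that $\mathcal E$ holds and the algorithm does not abstain. Let $g$ be $g_0$ or one of the $\mathbf 1_{J_k}$ with $k\ge1$, and write $\sigma=\sigma(g)$. Readiness and $\hat K(g)\le\hat Pg$ give

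$$\hat Pg\ge16A_0\sigma,\qquad \hat Pg\ge256A_0^2\lambda/n .$$

Adding one observation to an interval changes $\hat K$ by at most $1/|\mathcal D_1|$. Also, $\hat K(g_0)$ is continuous in $\rho$, and $\mathbf 1_{J_0}$ is not ready. Minimality in Steps 1 and 2 therefore gives

$$16A_0\sigma\le\hat K(g)\le17A_0\sigma .$$

By (10), both $|Pg-\hat Pg|$ and $Pg\,|\mu(g)-\hat\mu(g)|$ are at most $C\sigma$. For each $t$, so is the difference between the expressions inside $K(g)$ and $\hat K(g)$. The constant $C$ does not depend on $A_0$. For large $A_0$ it follows that

$$\tfrac12\hat Pg\le Pg\le2\hat Pg,\qquad|\mu(g)-\hat\mu(g)|\le\epsilon/2,\qquad4\epsilon\le\kappa\le36\epsilon,\qquad K(g)\le18A_0\sigma. \tag{11}$$

Multiplying a weight by $1-\rho$ does not change the law within its stratum. So (1) holds in every stratum.

**Parts (a) and (b).** Extend the observations of each stratum to an infinite i.i.d. sequence. When $\mathcal E$ holds and the algorithm does not abstain, let $V_j^\circ$ be the reports obtained from these sequences. Otherwise put $V_j^\circ=\mathbb EY$. Each report reads fresh observations. Given $\mathcal D_1$, the pairs $(V_j^\circ,Y_{n+j})$ are thus i.i.d., and they are calibrated by Lemma 1. This proves (a).

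In the first case, $V_j=V_j^\circ$ for all $j$ unless some stratum runs out of observations. Consider the stratum with parameters taken from $g$, and put $\hat p=\hat Pg$. Its probability lies in $[\hat p/4,2\hat p]$. It therefore receives at least $n\hat p/16$ observations of $\mathcal D_2$, except with probability $e^{-n\hat p/64}\le e^{-3\lambda}$.

Its number $m'$ of test points satisfies $\mathbb Ee^{m'}\le e^{4m\hat p}$, and $n\hat p\epsilon^2=A_0^2(\lambda+m\hat p)$. By Lemma 1, the probability that its reports need more than $n\hat p/16$ observations is at most

$$\exp\Big\{4m\hat p-\frac{A_0^2(\lambda+m\hat p)}{16C_{36}}\Big\}\le e^{-3\lambda}$$

for large $A_0$. There are at most $n/4$ strata, so the total failure probability is at most $e^{-2\lambda}+\frac n2e^{-3\lambda}\le e^{-\lambda}$.

If the algorithm abstains, then $g=\mathbf 1_{J_0}+\frac12\mathbf 1_{J_0^c}$ is not ready, so $\hat K(g)\le16A_0\Delta$. Writing $J_0=(t_0,\infty)$, we have

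$$\mathbf 1\{S\le t\}=g\,\big(\mathbf 1\{S\le t\}+\mathbf 1\{S\le t\wedge t_0\}\big).$$

Hence $|\hat P[(Y-\hat\mu(g))\mathbf 1\{S\le t\}]|\le2\hat K(g)$ for all $t\le\infty$, and so $\hat K(1)\le4\hat K(g)$. On $\mathcal E$, this gives $\iota(P)\le K(1)\le C\Delta$.

Finally, $\mathrm{CE}_m$ is a supremum of expectations of $(Y_{n+j}-V_j)\varphi$, where $|\varphi|\le1$ is a function of the conditioning variables. When $\iota(P)>C\Delta$, replacing $V$ by $V^\circ$ changes each expectation by at most $2e^{-\lambda}$ and makes it zero. This proves (b).

**Part (c).** Failures add at most $e^{-\lambda}\le1/n$ to the squared error, so we work on $\mathcal E$. Let $p_k=Pg_k$, and let a subscript $k$ denote moments within stratum $k$. Calibration gives $\mathbb E_k(Y-V^\circ)^2\le\operatorname{Var}_k(Y)$. For any $\varphi$,

$$\mathbb E_k(Y-\varphi)^2\ge\operatorname{Var}_k(Y)-2\operatorname{Cov}_k(Y,\varphi).$$

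Up to sign and an additive constant, a monotone $\varphi$ is a mixture of threshold indicators. Thus $p_k|\operatorname{Cov}_k(Y,\varphi)|$ is at most $K(g_k)$ times the oscillation of $\varphi$ on $\{g_k>0\}$. These oscillations sum to at most $2$, and $K(g_k)\le C\Delta$ by (11). On abstention, the excess error is at most $2K(1)+(\hat PY-\mathbb EY)^2\le C\Delta$. This proves (c).

**Part (d).** On the uniform scale, the difference quotients of $\theta$ lie in $[L^{-2},L^2]$. Consider a weight $g\le1$ of mass $p$. Its normalized score density is at most $1/p$, so its quantiles at levels $u$ and $u+\frac12$ differ by at least $p/2$. Splitting at the median gives $K(g)\ge p^2/(8L^2)$.

Put $\bar h=(\lambda/n)^{1/3}+(m/n)^{1/2}$. Comparing the last bound with (11) shows that $g_0$ and every $J_k$ with $k\ge1$ have mass at most $C\bar h$. Since $\mathbb E_k(V^\circ-\theta)^2\le\operatorname{Var}_k(\theta)$, the strata $k\ge1$ contribute at most $C\bar h^2$ to the risk. Stratum $0$ contributes at most

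$$p_0\operatorname{Cov}_0(Y,\theta)\le K(g_0)\le C\sigma(g_0)\le C\bar h^2 .$$

Abstention on $\mathcal E$ forces $\Delta\ge c$, in which case (d) is trivial. This proves Theorem 3.

**Corollary 1.** Abstention is determined by $\mathcal D_1$. By (a), the variable $(\mathrm{FDP}-\widehat{\mathrm{FDP}})\mathbf 1_{\mathcal A}$ has mean zero when computed from $V^\circ$. Its versions computed from $V$ and from $V^\circ$ lie in $[-1,1]$. By (b), they differ with probability at most $e^{-\lambda}$. ∎

## B. The Limits of Observable Self-Calibration

All responses in this appendix are binary. We use two standard inequalities. For $q\in[1/4,3/4]$,

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\chi^2(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\tfrac{16}3(p-q)^2 .$$

For any laws $\mathbb P_0,\mathbb P_1$ and any event $E$, data processing gives

$$\mathbb P_0(E)\log\{1/\mathbb P_1(E)\}\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)+\log2. \tag{12}$$

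### B.1 Proof of Theorem 2

Let $S$ be uniform and $b=16\delta^{1/3}\le1$. Define $P_0,P_1\in\mathcal P_L$ by

$$\theta_0(s)=\tfrac14+\tfrac s2,\qquad\theta_1(s)=\theta_0(s)-\tfrac14[s-1+b]_+ .$$

Then $\max\theta_1=\frac34-\frac b4$ and $\mathrm{KL}(P_0\|P_1)\le b^3/9$. Consider the events

$$T=\{S_{n+1}\ge1-b/8\},\qquad E=\{V\ge3/4-b/8\}.$$

On $T\setminus E$ we have $\theta_0(S_{n+1})-V\ge b/16$. The risk bound gives $\mathbb P_0(T\setminus E)\le256\delta/b^2=b/16$, so $\mathbb P_0(E\mid T)\ge1/2$.

The report does not use $Y_{n+1}$, and the test score has the same law under both distributions. Applying (12) conditionally on $T$ gives $\mathbb P_1(E\mid T)\ge\frac14e^{-2nb^3/9}$. On $E$, the report exceeds every value of $\theta_1$ by at least $b/8$. Under $P_1$, therefore,

$$\mathrm{CE}\ge\mathbb E_1[(V-Y_{n+1})\mathbf 1_E]\ge\frac b8\cdot\frac b8\cdot\frac14e^{-2nb^3/9}\ge\delta^{2/3}e^{-911n\delta}. \qquad∎$$

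### B.2 Proof of Theorem 4

**(a)** Let $S$ be uniform on $\{0,1\}$ and put $\epsilon=\frac1{20}\sqrt{\lambda/n}$. Let $(\theta(0),\theta(1))$ equal $(\frac14,\frac34)$ under $P_0$ and $(\frac14,\frac34-\epsilon)$ under $P_1$. Both laws have $\iota\ge1/16$, and $n\,\mathrm{KL}(P_0\|P_1)\le\lambda/150$.

Let $E=\{V\ge\frac34-\frac\epsilon2\}$. Calibration under $P_1$ gives $\mathbb P_1(E)\le4e^{-\lambda}/\epsilon$, which is at most $e^{-\lambda/4}$ for large $n$. By (12), $\mathbb P_0(E)\le1/8$ for large $n$.

Let $\delta$ be the risk under $P_0$. Each of the events $\{S_{n+1}=1,V<\frac12\}$ and $\{S_{n+1}=0,V\ge\frac12\}$ has $\mathbb P_0$-probability at most $16\delta$. Hence $E'=\{V\ge\frac12\}\setminus E$ has probability at least $\frac38-16\delta$, and

$$\frac2n\ge2e^{-\lambda}\ge\mathbb E_0[(Y_{n+1}-V)\mathbf 1_{E'}]\ge\frac\epsilon2\Big(\frac38-16\delta\Big)-8\delta .$$

Thus $\delta\ge c\sqrt{\lambda/n}$ for large $n$.

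**(b)** Take $P_0$ from Appendix B.1, and let $P_1$ have calibration curve $\theta_0+\epsilon$, with $\epsilon=1/(4\sqrt n)$. Put $\eta=1/(100n)$ and

$$U=\sum_{j=1}^m\{V_j-\theta_0(S_{n+j})\}.$$

Calibration gives $|\mathbb E_0U|\le m\eta$ and $\mathbb E_1U\ge m(\epsilon-\eta)$. The variable $U$ does not use the test responses, and $\chi^2(P_1^n\|P_0^n)\le e^{1/3}-1<1$. The Cauchy–Schwarz inequality therefore yields

$$\mathbb E_0U^2\ge m^2(\epsilon-2\eta)^2 .$$

Let $\delta$ be the average risk under $P_0$, and let $\nu=\mathbb E_0(Y-\theta_0(S))^2$. For $j\ne l$, joint calibration bounds $\mathbb E_0[(Y_{n+j}-V_j)(Y_{n+l}-V_l)]$ by $\eta$. Hence

$$m\nu+\mathbb E_0U^2=\mathbb E_0\Big\{\sum_{j}(Y_{n+j}-V_j)\Big\}^2\le m(\nu+\delta)+m^2\eta .$$

Combining the last two displays gives $\delta\ge m\{(\epsilon-2\eta)^2-\eta\}\ge m/(25n)$. ∎
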